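\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{defn}{Definition}[section]

\def\R{\mathbb{R}}
\def\erm{\mathrm{e}}
\def\drm{\mathrm{d}}
\def\Bc{\mathcal{B}}
\def\Fc{\mathcal{F}}
\def\Ck{\mathfrak{C}}
\def\bmin{\beta_{min}}

\begin{document}

\title{Contact rate control of an SIR epidemic on a finite horizon:\\ a sharp threshold for uniqueness of the equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the finite horizon SIR Mean Field Game of Elie, Hubert and Turinici. Each susceptible individual selects a contact rate in $[\bmin,\beta_0]$, with $\bmin>0$, and pays a decreasing, $\mathcal C^2$, strongly convex effort cost. These authors proved that an equilibrium exists and left its uniqueness open. Assume that the usual rate $\beta_0$ costs nothing. We prove that the equilibrium is unique for all such costs, horizons, recovery rates, infection costs and initial states if and only if $\beta_0/\bmin\le K^\star$, where $K^\star\approx3.76$ is an explicit constant. Above this threshold, some games have at least three equilibria. We also prove uniqueness, whatever the ratio $\beta_0/\bmin$, when the basic reproduction number is at most $6$. This covers the SIR calibration for COVID-19 used in the original paper.

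\medskip\noindent
\textbf{Mathematics Subject Classification.} 92D30, 91A16, 34B15

\medskip\noindent
\textbf{Keywords.} Social distancing, SIR model, Mean Field Games, uniqueness, Riccati equation
\end{abstract}

\section*{Introduction}

During an epidemic, people weigh the burden of isolation against the risk of infection, and their choices shape the epidemic in return. A Nash equilibrium describes this feedback, but it provides a forecast only when it is unique. Here two effects compete. If the others are careful, the present risk is low and one may relax. But one is then also more likely to escape infection altogether, which makes caution more rewarding.

Elie, Hubert and Turinici \cite{EHT} formulated this problem as a Mean Field Game \cite{HMC,LL} with SIR dynamics, a finite horizon and a general convex cost. A closely related game had been introduced by Reluga \cite{R10}. The main theorem of \cite{EHT} gives the existence of an equilibrium. Uniqueness was observed there numerically, and it was noted that the usual monotonicity methods do not seem to apply.

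The uniqueness results that we know of concern special costs or other models. Reluga \cite{R13} analyses a piecewise linear cost, mainly on an infinite horizon. Schnyder, Molina, Yamamoto and Turner \cite{SMYT} solve explicitly an infinite horizon model in which effort is accounted for differently. Carnehl, Fukuda and Kos \cite{CFK} obtain uniqueness when the loss from infection is a constant instead of a continuation value. In the other direction, McAdams \cite{M} shows that complementarities in social activity can create several equilibria. The closest work is that of Olson and Reluga \cite{OR}. They prove finite horizon uniqueness when there is no recovery, the cost is linear and perfect isolation is possible. They state convex costs as a goal, and expect uniqueness to persist under imperfect isolation.

We treat the model of \cite{EHT}, with recovery and with its class of smooth convex costs. Suppose that making no effort is free. Our main result identifies the largest ratio between the usual and the minimal contact rates that guarantees uniqueness regardless of all other data. It equals $K^\star\approx3.76$. Thus, if individuals cannot cut their contacts by more than $73\%$, the equilibrium is always unique. We also show that it is unique whenever the basic reproduction number is at most $6$. Neither condition restricts the horizon or the cost of infection.

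We borrow from \cite{OR} the idea of shooting on the initial value of the value function (attributed there to \cite{R13}) and the variable called $z$ below. The new step is to dominate the three dimensional linearized system by one scalar Riccati equation, for which we construct explicit barriers.

Section \ref{s:model} recalls the model and Section \ref{s:results} states the results. Section \ref{s:covid} applies them to the parameters of \cite{EHT}. All proofs are in Section \ref{s:proofs}, and Section \ref{s:end} lists what remains open.

\section{The epidemic dynamics and the individual problem}\label{s:model}

Fix a horizon $T>0$, an infection cost $r_I>0$, a recovery rate $\gamma\ge0$ and contact rates $0<\bmin<\beta_0$. Let $\Bc$ be the set of measurable maps from $[0,T]$ to $[\bmin,\beta_0]$, identified when they agree almost everywhere. If the population uses $\bar\beta\in\Bc$, the proportions of susceptible and infected individuals satisfy
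\[
\dot S=-\bar\beta SI,\qquad \dot I=\bar\beta SI-\gamma I,
\]
with given $S_0,I_0>0$ and $S_0+I_0\le1$. We write $N=S+I$. An individual using $\beta\in\Bc$ is still susceptible at time $t$ with probability $\pi_t=\exp(-\int_0^t\beta_sI_s\,\drm s)$, and bears the expected cost
\[
\Ck(\beta,\bar\beta)=\int_0^Tc(\beta_t)\pi_t\,\drm t+r_I(1-\pi_T).
\]
The following assumption, which is that of \cite{EHT}, is in force throughout.

\begin{ass}\label{a:c}
The function $c:[\bmin,\beta_0]\to[0,\infty)$ is decreasing and of class $\mathcal C^2$, with $c''>0$.
\end{ass}

\begin{defn}
An \emph{equilibrium} is a $\beta^\star\in\Bc$ such that $\Ck(\beta^\star,\beta^\star)\le\Ck(\beta,\beta^\star)$ for all $\beta\in\Bc$.
\end{defn}

The natural case is $c(\beta_0)=0$. To include the others, we set
\[
\hat\beta=\beta_0\ \text{ if }c(\beta_0)=0,\qquad
\hat\beta=\beta_0+\frac{c(\beta_0)}{|c'(\beta_0)|}\in(\beta_0,\infty]\ \text{ otherwise.}
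\]

\section{Uniqueness of the Mean Field Nash equilibrium}\label{s:results}

\subsection{A scalar equation for equilibria}

For $z\in\R$, let
\[
h(z)=\min_{\beta\in[\bmin,\beta_0]}\{c(\beta)+\beta z\},
\]
and let $b(z)$ be the unique minimizer. Then $h'=b$. The function $b$ is nonincreasing and Lipschitz. It equals $\beta_0$ for $z\le z_0:=|c'(\beta_0)|$, and it is $\mathcal C^1$ away from $z_0$ and $|c'(\bmin)|$. For $p\in\R$, consider the initial value problem
\begin{equation}\label{e:sys}
\dot S=-b(wI)SI,\qquad \dot I=b(wI)SI-\gamma I,\qquad \dot w=h(wI),\qquad w_0=p.
\end{equation}
It has a unique solution on $[0,T]$, and $W(p):=w_T$ is continuous in $p$. The quantity $w_t$ is the advantage of being susceptible rather than infected at time $t$.

\begin{lem}\label{l:shoot}
The map $p\mapsto b(wI)$ is a bijection from the solutions of $W(p)=r_I$ onto the equilibria. The corresponding individual cost is $r_I-p$. At least one solution exists.
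\end{lem}

\subsection{Main results}

Define, for $\rho>0$,
\[
\ell(\rho)=\rho(1+\rho)\log(1+1/\rho)-\rho,
\]
and
\[
K^\star=\sup\big\{K>1:\ (K-1)^2\ell(\rho)\le1+K\rho\ \text{ for all }\rho>0\big\}.
\]
Lemma \ref{l:K} below shows that $3.75\le K^\star<3.77$.

\begin{thm}\label{t:unique}
Let Assumption \ref{a:c} hold, and suppose that
\[
(i)\quad \hat\beta\le K^\star\bmin\qquad\text{or}\qquad (ii)\quad \hat\beta\,(S_0+I_0)\le6\gamma .
\]
Then, for every $T>0$ and every $r_I>0$, there is exactly one equilibrium.
\end{thm}

The constant in $(i)$ cannot be improved.

\begin{thm}\label{t:sharp}
Let $\beta_0>K^\star\bmin$ and $(S_0,I_0)=(0.99,0.01)$. There exist $\gamma,T,r_I>0$ and a cost satisfying Assumption \ref{a:c}, with $c(\beta_0)=0$, for which the game has at least three equilibria, with distinct individual costs.
\end{thm}

\section{Application to the COVID-19 calibration}\label{s:covid}

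The SIR experiments of \cite{EHT} use $c(\beta)=\beta_0/\beta-1$, $\beta_0=0.2$, $\bmin=0.05$ and $\gamma=0.1$. The ratio $\beta_0/\bmin=4$ is slightly above $K^\star$, so these contact rates alone do not guarantee uniqueness. However, the reproduction number $\beta_0/\gamma$ equals $2$, and it stays between $1.8$ and $2.5$ in the sensitivity analysis. By condition $(ii)$, the equilibrium over $\Bc$ is unique in each of these experiments. Since $W(0)=0$ and $W(r_I)\ge r_I$, it can be computed by bisection on $p\in[0,r_I]$.

\section{Mathematical details}\label{s:proofs}

Differential relations between Lipschitz functions are understood almost everywhere.

\subsection{Proof of Lemma \ref{l:shoot}}

Given $\bar\beta$, hence $I$, let $w$ solve $\dot w=h(wI)$ with $w_T=r_I$. This is the Hamilton--Jacobi--Bellman equation of the individual, as in \cite{EHT}, written for $r_I$ minus the value function. Integrating the derivative of $\pi w$ gives
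\[
\Ck(\beta,\bar\beta)=r_I-w_0+\int_0^T\pi\,\big[c(\beta)+\beta wI-h(wI)\big]\drm t .
\]
The bracket is nonnegative and vanishes only for $\beta=b(wI)$. So $b(wI)$ is the unique best response, and its cost is $r_I-w_0$. This gives the bijection. Finally, $h\ge0$ on $[0,\infty)$ and $h\le c(\beta_0)$ on $(-\infty,0]$. Hence $W(r_I)\ge r_I$, and $W(p)<0$ for $p<-Tc(\beta_0)$. A solution exists by continuity. \qed

\subsection{The constant $K^\star$}

\begin{lem}\label{l:K}
The function $\ell$ is strictly concave, increases from $0$ to $1/2$, and satisfies
\begin{equation}\label{e:ell}
(1+\rho)\ell'=(2+1/\rho)\ell-1 .
\end{equation}
We have $3.75\le K^\star<3.77$. The line $(1+K^\star\rho)/(K^\star-1)^2$ is tangent to $\ell$ at a point $\rho^\star\in(1/5,1/4)$, and $\ell(\rho^\star)>0.23$.
\end{lem}

\begin{proof}
We have $\ell'=(1+2\rho)\log(1+1/\rho)-2$, which gives \eqref{e:ell}. Moreover
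\[
\ell''=2\log(1+1/\rho)-\frac1\rho-\frac1{1+\rho}<0,
\]
by the trapezoid inequality for $1/x$ on $[\rho,1+\rho]$. The limits of $\ell$ at $0$ and $\infty$ are $0$ and $1/2$, so $\ell$ is increasing.

The line $(1+K\rho)/(K-1)^2$ decreases strictly with $K>1$. The tangents at $1/5$ and $1/4$ give
\[
\ell\le0.12833+0.50847\rho,\qquad \ell\le0.14942+0.41416\rho .
\]
Averaging with weights $0.85$ and $0.15$ yields $\ell\le0.132+0.495\rho\le(1+3.75\rho)/2.75^2$. On the other hand, $\ell(1/5)>0.23>(1+3.77/5)/2.77^2$. This proves the bounds on $K^\star$.

Since $\ell$ is bounded and $\ell(0+)=0$, maximality forces the line with $K=K^\star$ to touch $\ell$ at some $\rho^\star>0$. Its slope lies in $[0.49,0.5]$, hence strictly between $\ell'(1/4)$ and $\ell'(1/5)$. The remaining claims follow.
\end{proof}

\subsection{Shape of a trajectory}

Until the end of Subsection \ref{ss:unique}, we assume $\hat\beta<\infty$ and fix $p$ with $W(p)=r_I$. Our aim is to prove that $W'(p)>0$.

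The set $\{w>0\}$ is an interval containing $T$. If $z_0=0$, then $c(\beta_0)=0$ and $h(0)=0$, so this interval is $[0,T]$. On it we define
\[
z=wI,\qquad \beta=b(z),\qquad m=\frac{h(z)}z\ge\beta,\qquad \Lambda=\frac{\dot z}z=mI+\beta S-\gamma,
\]
and $\theta=-zb'(z)$, with $\theta=0$ at the two corners of $b$. The function $\theta$ is nonnegative and bounded. Direct differentiation gives
\begin{equation}\label{e:base}
\dot\beta=-\theta\Lambda,\qquad \dot m=-(m-\beta)\Lambda,\qquad
\dot\Lambda=-\theta S\Lambda-(m-\beta)mI^2-\gamma\beta I .
\end{equation}
If $\gamma=0$, then $\Lambda>0$. If $\gamma>0$, then $\Lambda\exp(\int\theta S)$ is strictly decreasing. In both cases $z$ takes each positive value at most twice.

The trajectory therefore meets the corners of $b$ at finitely many times, and the vector field in \eqref{e:sys} is differentiable along it at all other times. This field is locally Lipschitz. By dominated convergence and Gr\"onwall's lemma, the solution is then differentiable with respect to $p$. Its derivative $(\delta S,\delta I,\delta w)$ solves the linearized system, with initial value $(0,0,1)$.

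As long as $z$ has stayed below $z_0$, we have $\delta S=\delta I=0$ and $\delta w>0$. So $W'(p)>0$ if $z<z_0$ on $[0,T)$. From now on we exclude this case, and let $t_0<T$ be the first time at which $z\ge z_0$. Then $w>0$ on $[t_0,T]$, and
\[
\delta S=\delta I=0<\delta w\qquad\text{at time }t_0 .
\]

Let $\bar t\in[t_0,T]$ be such that $\Lambda>0$ on $[t_0,\bar t)$ and $\Lambda<0$ on $(\bar t,T]$. Define
\[
J_t=I_t+(S_t-S_{\bar t})_+,\qquad\text{so that}\quad I\le J\le N .
\]
On $[t_0,\bar t]$ we have $z\ge z_0$, the functions $\beta$ and $m$ are nonincreasing, and
\begin{equation}\label{e:range}
\bmin\le\beta\le m\le\hat\beta,\qquad \dot J=-\gamma I .
\end{equation}
The bound on $m$ comes from $h(z)\le c(\beta_0)+\beta_0z$. For $t_0\le t<\bar t$, we also have
\[
\gamma(J_t-I_t)=\gamma\int_t^{\bar t}\beta SI\,\drm s\le\beta_tS_t\int_t^{\bar t}\gamma I\,\drm s\le\beta_tS_tJ_t ,
\]
which can be rewritten as
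\begin{equation}\label{e:J}
\Lambda/I\ge m-\gamma/J .
\end{equation}

\subsection{A Riccati criterion}

Let $Y$ be the maximal solution in $[t_0,\bar t]$ of
\begin{equation}\label{e:ric}
\dot Y=\Fc(t,Y),\quad Y_{t_0}=0,\qquad\text{where }\ \Fc(t,x)=\theta S(1-x)+Ix\Big(m-2\beta+\beta x-\frac\gamma J\Big).
\end{equation}
The function $\Fc$ is quadratic in $x$, with bounded coefficients. By Gr\"onwall's lemma, a subsolution which starts below (or strictly below) a supersolution remains so. In particular $Y\ge0$, and any upper bound on $Y$ excludes blow-up.

\begin{lem}\label{l:crit}
If $Y$ exists and satisfies $Y<2$ on $[t_0,\bar t]$, then $W'(p)>0$.
\end{lem}

\begin{proof}
\emph{Step 1: linearization.} On $[t_0,T]$, set
\[
\omega=\delta w/w,\qquad y=-\delta I/I,\qquad A_t=\int_{t_0}^tIy\,\drm s .
\]
Since $\dot N=-\gamma I$, we have $\delta S=Iy+\gamma A$. The variation of $\beta$ is $-\theta(\omega-y)$. Linearizing the equations for $\log w$ and $\log I$ gives
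\begin{equation}\label{e:lin}
\dot\omega=-\beta Iy-(m-\beta)I\omega,\qquad \dot y=\theta S(\omega-y)-\beta(Iy+\gamma A).
\end{equation}
We claim that $A\ge0$. Let $\sigma=\delta S/S-\beta A$ and $\xi=\omega+mA$. From \eqref{e:base} and \eqref{e:lin},
\[
\dot\sigma=\theta(I\xi-S\sigma),\qquad \dot\xi=(m-\beta)(S\sigma-I\xi),\qquad \dot A=S\sigma+(\beta S-\gamma)A .
\]
This linear system has nonnegative off-diagonal coefficients and nonnegative initial data. The claim follows.

\emph{Step 2: an auxiliary function.} Set $G=\gamma A/J\ge0$ and $\Phi=\phi(y,G)$, where
\[
\phi(y,G)=\frac{y^2}{y+G}\ \text{ if }y>0,\qquad \phi(y,G)=0\ \text{ if }y\le0 .
\]
The function $\phi$ is Lipschitz on $\R\times[0,\infty)$, convex in $y$, and satisfies $0\le\phi\le y_+$. For $y>0$,
\[
\phi_y\ge0\ge\phi_G,\qquad (y+G)\phi_y=2y-\phi,\qquad (y+G)\phi_G=-\phi .
\]
Let $\lambda=\gamma I/J$ before $\bar t$, and $\lambda=\gamma-\beta S$ after $\bar t$. Where $y>0$,
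\[
\dot y\le\theta S(\omega-y)-\beta I(y+G),\qquad \dot G\ge\lambda(y+G).
\]
The first inequality uses $J\ge I$. The second is an equality before $\bar t$. After $\bar t$ we have $J=I$, and it follows from $\dot G=\gamma y+(\gamma-\beta S)G$.

If $\omega>0$, convexity gives $\phi_y\,(\omega-y)\le\phi(\omega,G)-\Phi\le\omega-\Phi$. Therefore
\begin{equation}\label{e:Phi}
\dot\Phi\le\theta S(\omega-\Phi)-\beta I(2y-\Phi)-\lambda\Phi\qquad\text{on }\{y>0,\ \omega>0\}.
\end{equation}
On $\{y\le0\}$, we have $\Phi=0$ and $\dot\Phi=0$ almost everywhere.

\emph{Step 3: $\omega$ does not vanish.} Suppose that $\omega$ has a first zero $\tau\in(t_0,T]$, and let $Z=\Phi/\omega$ on $[t_0,\tau)$. Where $y>0$, \eqref{e:lin} and \eqref{e:Phi} yield
\[
\dot Z\le\theta S(1-Z)+(mI-\lambda)Z-\beta I\,\frac y\omega\,(2-Z).
\]
There $y/\omega\ge Z$. Hence, as long as $Z\le2$,
\[
\dot Z\le\theta S(1-Z)+(mI-\lambda)Z-\beta IZ(2-Z),
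\]
and this also holds on $\{y\le0\}$. Before $\bar t$, the right-hand side is $\Fc(t,Z)$, so $Z\le Y$. After $\bar t$, we have $mI-\lambda=\Lambda\le0$, so the right-hand side is nonpositive for $1\le Z\le2$. Consequently
\[
Z\le\bar Z:=\max(1,\max Y)<2\qquad\text{on }[t_0,\tau).
\]

The function $\Psi=\omega-\Phi/2$ thus satisfies $(1-\bar Z/2)\omega\le\Psi\le\omega$. Moreover $\dot\Psi\ge-C\omega$ for some constant $C$. Indeed, on $\{y>0\}$ the terms $\beta Iy$ from \eqref{e:lin} and \eqref{e:Phi} cancel, and on $\{y\le0\}$ we have $-\beta Iy\ge0$. By Gr\"onwall's lemma, $\Psi$ is bounded away from zero on $[t_0,\tau)$, and so is $\omega$. This is a contradiction. We conclude that $W'(p)=r_I\omega_T>0$.
\end{proof}

\subsection{Three barriers}

It remains to bound $Y$, and we may assume $\bar t>t_0$. In this subsection all times lie in $[t_0,\bar t]$, and $D=I^{-1}\drm/\drm t$. When $\gamma>0$, we use the nonincreasing function
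\[
u=mJ/\gamma .
\]
Let $\Theta(x)=x\erm^{1/x-1}$ for $x\ge1$, and $\Theta(x)=1$ for $x\le1$. This function is convex and nondecreasing, with $\Theta(3)<1.55$ and $\Theta(4.3)<2$. The first barrier completes the argument under both $(i)$ and $(ii)$.

\begin{lem}\label{l:end}
Let $\gamma>0$. If $u\le4.3$ and $Y\Theta(u)<2$ at some time $t_1$, then $Y<2$ on $[t_1,\bar t]$.
\end{lem}

\begin{proof}
On $[t_1,\bar t]$, the function $B=2/\Theta(u)$ takes values in $[1,2]$. It suffices to show that it is a supersolution of \eqref{e:ric}. As $\theta S(1-B)\le0$, we only need
\[
D\log B\ge m-\gamma/J-\beta(2-B).
\]
Where $u\le1$, we have $B=2$ and this is clear. Where $u>1$, put $\chi=1-1/u$, so that $m-\gamma/J=m\chi$. By \eqref{e:base}, \eqref{e:range} and \eqref{e:J},
\[
D\log B=\chi\Big[\Big(1-\frac\beta m\Big)\frac\Lambda I+\frac\gamma J\Big]
\ge\chi\big[(m-\beta)\chi+m(1-\chi)\big]=m\chi-\beta\chi^2 .
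\]
We conclude because $B=2(1-\chi)\erm^\chi\le2-\chi^2$.
\end{proof}

\begin{lem}\label{l:i}
Under condition $(i)$, $Y<2$ on $[t_0,\bar t]$.
\end{lem}

\begin{proof}
Write $K=K^\star$ and $k=K-1$. Choose the unit of time so that $\hat\beta=K$. By $(i)$ and \eqref{e:range}, $1\le\beta\le m\le K$. With $\rho=I/S$ and $\nu=\gamma/N$, we have
\begin{equation}\label{e:D}
D\rho=(\beta-\nu)(1+\rho),\qquad D\nu=\nu^2,\qquad Dm=-(m-\beta)\Big(m-\nu+\frac{\beta-\nu}\rho\Big).
\end{equation}
Whenever $m\le3\nu$ or $\nu\ge0.9$, we have $\gamma>0$ and
\begin{equation}\label{e:u}
u\le m/\nu\le K/0.9<4.3 .
\end{equation}
If this happens at $t_0$, Lemma \ref{l:end} concludes. Otherwise, let $t_1$ be the first time at which it happens, with $t_1=\bar t$ if there is none. On $[t_0,t_1]$ we have $m\ge3\nu$ and $\nu\le0.9$.

\emph{Step 1: the barrier.} Define
\[
L(\rho)=\frac{1+K\rho}{k^2}\ \text{ for }\rho\le\rho^\star,\qquad L(\rho)=\ell(\rho)\ \text{ for }\rho\ge\rho^\star .
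\]
By Lemma \ref{l:K}, $L$ is $\mathcal C^1$, increasing and concave, with $1/8\le L\le1/2$. Set
\[
L_1=(1+\rho)L',\qquad E=\frac{1+kL}K,\qquad \Gamma=\frac1k+L-L_1,\qquad \Delta=\Big(2+\frac1\rho\Big)L-1-L_1 .
\]
We claim that
\begin{equation}\label{e:facts}
1\le kE\le1+\rho,\qquad \Gamma\ge0,\qquad \Delta\ge0,\qquad \Delta\ge9(1-L-2E).
\end{equation}
The first claim follows from $1\le k^2L\le1+K\rho$. Next, $\Gamma$ vanishes on $(0,\rho^\star]$, and $\Gamma'=-(1+\rho)L''\ge0$ afterwards.

For $\rho\ge\rho^\star$, \eqref{e:ell} gives $\Delta=0$, while $L>0.23$ and $E=L+(1-L)/K>0.43$. So the last two claims hold there. For $\rho\le\rho^\star$, the function $k^2\Delta=1/\rho+K\rho+2-k^2$ is decreasing, since $\rho^\star<1/4$. It vanishes at $\rho^\star$, so it is nonnegative. In that range $E=(1+\rho)/k$, and
\[
k^2\big[\Delta-9(1-L-2E)\big]=\frac1\rho+(10K+18k)\rho-(10k^2-18k-11)\ge2\sqrt{87}-16>0 .
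\]
This proves \eqref{e:facts}.

The barrier is $B=\kappa/F$, where $\kappa=(K-\beta)/k\in[0,1]$ and
\[
F=1+(m-1)L-\nu E=(1-\nu/K)(1-L)+(m-\nu)L .
\]
If $\nu\le1/3$, then $F\ge2/3$, because $E\le1$. For $1/3\le\nu\le0.9$, we have
\begin{equation}\label{e:corner}
F|_{m=3\nu}\ge(1-\nu/3.75)(1-L)+2\nu L>0.78>\Theta(3)/2 .
\end{equation}
Indeed, the middle expression is affine in each of $\nu$ and $L$. Its smallest value at the corners of $[1/3,0.9]\times[1/8,1/2]$ is $71/90$. Since $F$ increases with $m$, we obtain $F\ge2/3$ and $0\le B\le3/2$ on $[t_0,t_1]$.

\emph{Step 2: $B$ is a supersolution on $[t_0,t_1]$.} Using $\dot\kappa=\theta\Lambda/k$ and $\gamma/J\ge\nu$, we get
\[
\dot B-\Fc(t,B)\ge\frac{\theta S}{kF}\,P-\frac{IB}F\,Q,
\]
where
\[
P=K-\nu+(m-\nu)\rho-kF,\qquad Q=DF+(m-2\beta-\nu)F+\beta\kappa .
\]
The expression $P$ is affine in $m$. At $m=1$, it equals $(1-\nu)(1+\rho)+k\nu E\ge0$. At $m=K$, it equals $(K-\nu)(1+\rho-kE)\ge0$. Hence $P\ge0$.

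By \eqref{e:D}, $DF=L\,Dm+(m-1-\nu k/K)(\beta-\nu)L_1-\nu^2E$. Therefore
\[
Q=Q_0+\nu Q_1-\nu(\beta-\nu)\frac kKL_1,
\]
where
\begin{align*}
Q_0&=-L(m-\beta)(m+\beta/\rho)+\beta(m-1)L_1+(m-2\beta)\big(1+(m-1)L\big)+\beta\kappa\\
&=-(\beta-1)\big[(m-\beta)(1-L)+\beta\Gamma\big]-\beta(m-\beta)\Delta,\\[2pt]
Q_1&=L(m-\beta)(1+1/\rho)-(m-1)L_1-1-(m-1)L-(m-2\beta)E\\
&=(m-\beta)(\Delta+1-L-2E)-(\beta-1)L_1-(1-L)(1-m/K).
\end{align*}
In each case, the second line follows by substituting $L/\rho=\Delta+1+L_1-2L$. Since $\nu\le0.9$ and $1\le\beta\le m\le K$, \eqref{e:facts} gives
\[
Q\le(m-\beta)\big[\nu(1-L-2E)-(1-\nu)\Delta\big]\le0 .
\]
Thus $B$ is a supersolution, and $Y\le B\le1/F<2$ on $[t_0,t_1]$.

\emph{Step 3: after $t_1$.} Suppose that $t_1<\bar t$. By \eqref{e:u} and Lemma \ref{l:end}, it suffices to check that $\Theta(m/\nu)<2F$ at $t_1$. If $m=3\nu$, then $\nu\ge1/3$, and this is \eqref{e:corner}. Otherwise $\nu=0.9$ and $3\nu\le m\le K$. As $\Theta$ is convex and $F$ is affine in $m$, only the two endpoints need checking. The endpoint $m=3\nu$ is \eqref{e:corner} again. At $m=K$, we have $F=(K-\nu)E\ge(K-\nu)/k>1$, whereas $\Theta(K/0.9)<2$.
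\end{proof}

\begin{lem}\label{l:ii}
Under condition $(ii)$, $Y<2$ on $[t_0,\bar t]$.
\end{lem}

\begin{proof}
Here $\gamma>0$, and we choose the unit of time so that $\gamma=1$. Then $u\le mN\le6$ and $0\le\Lambda\le mN-1\le5$. By Lemma \ref{l:end} and $\Theta(4.3)<2$, it is enough to prove that $Y\le1$ on the initial interval, possibly empty, where $u\ge4.3$. We work on this interval and write $M=mI$.

We first show that
\begin{equation}\label{e:Lam}
4\Lambda\ge u-1 .
\end{equation}
By \eqref{e:base}, $\dot\Lambda\le-\beta I=\dot S/S$. Since $\Lambda_{\bar t}\ge0$, this gives $S_{\bar t}\ge S\erm^{-\Lambda}$. Using $mS\le6-M$ and $M\le\Lambda+1$, we obtain
\[
u=M+m(S-S_{\bar t})\le6-(6-M)\erm^{-\Lambda}\le f(\Lambda),\qquad f(s):=6-(5-s)\erm^{-s}.
\]
The function $f$ is increasing and concave on $[0,5]$, with $f(0)=1$ and $f(0.825)<4.2<1+4\cdot0.825$. Hence $f(s)<1+4s$ on $[0.825,5]$. Taking $s=(u-1)/4$ gives $f(s)<u\le f(\Lambda)$, which proves \eqref{e:Lam}.

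Now let $g(u)=4(u-4.3)/u^2$ and $B=1-\Lambda g(u)$. On $[4.3,6]$,
\[
0\le g<1/5,\qquad ug'\ge g,\qquad 2g+ug'=4/u .
\]
In particular $0<B\le1$. From \eqref{e:base} and \eqref{e:range},
\begin{align*}
\frac{\dot B-\theta S(1-B)}I&=g\big[(m-\beta)M+\beta\big]+\Lambda g'\Big[(m-\beta)\frac{\Lambda u}M+m\Big]\ge(m-\beta)X,\\
\frac{\Fc(t,B)-\theta S(1-B)}I&=B\Big[(m-\beta)\Big(1-\frac1u\Big)-\beta\Big(1+\frac1u-B\Big)\Big]\le(m-\beta)B\Big(1-\frac1u\Big),
\end{align*}
where $X=gM+ug'\Lambda^2/M+\Lambda g'$. We have $M+\Lambda^2/M\ge2\Lambda$, and \eqref{e:J} reads $\Lambda/M\ge1-1/u$. Therefore
\[
X\ge2g\Lambda+(ug'-g)\Lambda(1-1/u)+\Lambda g'=\Lambda\big[g(1+1/u)+ug'\big].
\]
By \eqref{e:Lam}, it follows that
\[
X-B(1-1/u)\ge\Lambda(2g+ug')-(1-1/u)=(4\Lambda-u+1)/u\ge0 .
\]
So $B$ is a supersolution, and $Y\le B\le1$.
\end{proof}

\subsection{Proof of Theorem \ref{t:unique}}\label{ss:unique}

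Each of $(i)$ and $(ii)$ implies $\hat\beta<\infty$. By Lemmas \ref{l:crit}, \ref{l:i} and \ref{l:ii}, the continuous function $W-r_I$ has a positive derivative at each of its zeros. Its zeros are therefore isolated. If there were two, there would be two consecutive ones. The function would be positive just after the first and negative just before the second, so it would vanish in between, which is absurd. Lemma \ref{l:shoot} concludes. \qed

\subsection{Proof of Theorem \ref{t:sharp}}

Choose the unit of time so that $\bmin=1$, and now write $K=\beta_0>K^\star$ and $k=K-1$. For $\varepsilon>0$, take
\[
\gamma=\varepsilon,\qquad c(\beta)=K-\beta+\varepsilon(K-\beta)^2 .
\]
This cost satisfies Assumption \ref{a:c} and $c(\beta_0)=0$. Denote by $W_\varepsilon$ the corresponding map $W$.

\emph{Step 1: the limit $\varepsilon\to0$.} We have $b(z)=K$ for $z\le1$, and $b(z)=1$ for $z\ge1+2k\varepsilon$. Moreover $h$ converges uniformly to $\min(Kz,k+z)$. Fix $T$ and $p>0$. For small $\varepsilon$, the solutions of \eqref{e:sys} are uniformly Lipschitz and satisfy $\dot z/z\ge N-\varepsilon\ge1/2$. Along any uniform limit, $z$ is thus strictly increasing and equals $1$ at most once. By dominated convergence, such a limit solves \eqref{e:sys} with
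\[
\gamma=0,\qquad h(z)=\min(Kz,k+z),\qquad b=K\ \text{ on }\{z<1\},\qquad b=1\ \text{ on }\{z>1\}.
\]
There is at most one switch, so this determines the limit. Hence $W_\varepsilon(p)$ converges to the corresponding terminal value $W_0(p)$.

\emph{Step 2: computation of $W_0$.} In the limit system, $S+I=1$. Let $\rho_0=I_0/S_0=1/99$, and take $p=1/(S_0\rho)$ with $\rho>\rho_0$. Before the switch, $wS=1/\rho$ and $I/S=\rho_0\erm^{Kt}$. The switch therefore occurs when $I/S=\rho$, at time $t_\rho=K^{-1}\log(\rho/\rho_0)$. Afterwards $\frac{\drm}{\drm t}(wS)=kS=k\dot I/I$, so that
\[
wS=\frac1\rho+k\log\Big(I\,\frac{1+\rho}\rho\Big),\qquad \frac1S=1+\rho\,\erm^{t-t_\rho}.
\]
It follows that
\[
\lim_{T\to\infty}\erm^{-T}W_0(p)=\rho_0^{1/K}V(\rho),\qquad V(\rho):=\rho^{-1/K}\big(1+k\rho\log(1+1/\rho)\big).
\]
Differentiating, we find
\[
K\rho^{1+1/K}(1+\rho)\,V'(\rho)=k^2\ell(\rho)-1-K\rho .
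\]
Since $K>K^\star$, Lemma \ref{l:K} shows that this is positive at $\rho^\star$, and $\rho^\star>\rho_0$.

\emph{Step 3: three equilibria.} As $p$ decreases with $\rho$, there are $0<p_1<p_2$ and $T$ such that $W_0(p_1)>W_0(p_2)>0$. Choose $r_I$ strictly between these two values. For small $\varepsilon>0$,
\[
W_\varepsilon(0)=0<r_I,\qquad W_\varepsilon(p_1)>r_I>W_\varepsilon(p_2),\qquad W_\varepsilon(p)\ge p\ \text{ for all }p>0 .
\]
So $W_\varepsilon=r_I$ has a solution in each of $(0,p_1)$, $(p_1,p_2)$ and $(p_2,\infty)$. Lemma \ref{l:shoot} concludes. \qed

\section{Conclusion and closing remarks}\label{s:end}

When the usual contact rate is free, multiple equilibria in this model require both a very effective means of protection, $\beta_0/\bmin>K^\star$, and a very contagious disease, $\beta_0>6\gamma$. The first bound is optimal. The extremal case is a linear cost without recovery, which is the game with imperfect isolation mentioned in \cite{OR}.

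We do not claim that the constant $6$ is optimal. Theorem \ref{t:sharp} only shows that some bound on the reproduction number is needed when $\beta_0/\bmin>K^\star$, and finding the best one is left open. Our proof uses the SIR structure and the absence of discounting. It does not cover the SEIR extension of \cite{EHT}, nor the game restricted to a single lockdown period that is also considered there.

{\footnotesize
\begin{thebibliography}{9}
\bibitem{CFK} C.~Carnehl, S.~Fukuda, and N.~Kos. Epidemics with behavior. \emph{Journal of Economic Theory}, 207, 2023. arXiv:2103.00591.
\bibitem{EHT} R.~Elie, E.~Hubert, and G.~Turinici. Contact rate epidemic control of COVID-19: an equilibrium view. \emph{Mathematical Modelling of Natural Phenomena}, 15, 2020. arXiv:2004.08221.
\bibitem{HMC} M.~Huang, R.~P. Malham\'e, and P.~E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Communications in Information and Systems}, 6:221--252, 2006.
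\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Japanese Journal of Mathematics}, 2:229--260, 2007.
\bibitem{M} D.~McAdams. Nash SIR: an economic-epidemiological model of strategic behavior during a viral epidemic. arXiv:2006.10109, 2020.
\bibitem{OR} C.~D. Olson and T.~C. Reluga. Social distancing equilibria in games under conventional SI dynamics. arXiv:2603.12107, 2026.
\bibitem{R10} T.~C. Reluga. Game theory of social distancing in response to an epidemic. \emph{PLoS Computational Biology}, 6:e1000793, 2010.
\bibitem{R13} T.~C. Reluga. Equilibria of an epidemic game with piecewise linear social distancing cost. \emph{Bulletin of Mathematical Biology}, 75:1961--1984, 2013.
\bibitem{SMYT} S.~K. Schnyder, J.~J. Molina, R.~Yamamoto, and M.~S. Turner. Understanding Nash epidemics. \emph{Proceedings of the National Academy of Sciences}, 122, 2025.
\end{thebibliography}}

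\end{document}
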